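# Blind Image Deblurring by Counting Spectral Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a motion blur can be recovered from one blurry image if the latent image is only known to be sharp, meaning that its convolution eigenvalues lie between two positive constants. The answer is decided by a count. Consider a kernel with generic weights on $k$ connected pixels, under mild conditions on its shape. If its Fourier transform has at least $k+2$ zeros, it is stably identifiable, up to shift and flip, among all connected kernels with at most $k$ pixels. If there are at most $k-2$ zeros, it is not identifiable even with known support, no noise and an unlimited image. Above the threshold, convex programs recover the kernel at the optimal rate without estimating the image, and one linear filter then restores the image. In a random model of camera shake the number of zeros is at least of order $k^2$.

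## I. Introduction

A camera that moves during the exposure smears each point of the scene along a thin curve. In a small region of the photograph the curve is nearly the same at all points, so the blurry image $B$ can be modeled as

$$B=I_0\otimes K_0+N. \tag{1}$$

Here $I_0$ is the sharp image, $N$ is noise, and the blur kernel $K_0$ is nonnegative and sums to one. Blind deconvolution asks for $K_0$ and $I_0$ given a cropped piece of $B$.

Existing guarantees need much information about the unknowns. Convex lifting uses known subspaces, one of them random [1]. Sharp identifiability bounds concern generic bases or frames [2], [3]. Sparse deconvolution assumes a random sparse signal [4], [5]. Polynomial factorization needs no image prior, but it needs the whole convolution, including its border [6].

Liu, Chang and Ma [7] proposed a deterministic prior: a sharp image, regarded as a convolution operator, has no small singular values. They derived a convex regularizer from it and asked whether the kernel could be estimated first, leaving only a non-blind problem. Their analysis leaves this open for two reasons. Their error bound $\sqrt2\,\sigma_{\max}(B)/\sigma_{\min}(I_0)$ is at least $\sqrt2\|K_0\|_F$ once the sampling size reaches the kernel size, as one sees by testing $B$ against $\delta$ and $I_0$ against $K_0$. Also, their regularizer is strictly convex and invariant under flipping the kernel. Its minimizer is therefore centrally symmetric, whereas camera shake usually is not.

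Sharpness reveals the Fourier magnitude of the kernel up to a bounded factor, and hence reveals its zeros. For defocus and uniform straight motion, the zeros form curves that have long been used to fit parametric blurs [8]. For general camera shake they are isolated points. Such points have been used in reconstruction methods by Wackerman and Yagle [9] and by Chen, Fiddy and coauthors [10], [11], and Goldstein and Fattal [12] estimate motion kernels from a power-law model of the spectrum. We know of no theorem that says when these finitely many points determine the kernel. The difficulty is that the support is unknown and the points depend on the kernel, so they are not generic measurements.

We resolve this by studying the Galois group of the complex zeros. The idea of deducing uniform position from monodromy is due to Harris [13], and its combination with the classification of multiply transitive groups appears in Rathmann [14]. Esterov [15] treats sparse systems with independent coefficients, and Esterov and Lang [16] treat systems symmetric under an exchange of variables. Our system is $p(z)=p(z^{-1})=0$, and we must also compare polynomials with different supports. The contributions are as follows.

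⋄ We prove a threshold for identifiability from sharpness: $k+2$ zeros suffice for a generic kernel with $k$ pixels, and $k-2$ do not.

⋄ Above the threshold we give a two-step method of the kind sought in [7]. It works for every sharp image and tolerates cropping and adversarial noise.

⋄ We show that camera shake with randomly fluctuating weights lies far above the threshold. For an $m\times m$ kernel, the method then needs only $O(m^2)$ convex programs.

## II. Blind Deconvolution via Spectral Zeros

### A. Sharp Images and Motion Kernels

*1) Preliminaries.* Let $\mathcal S$ be the simplex of kernels on $\{0,\dots,m-1\}^2$. The flip $K^\flat$ is the rotation of $K$ by $180^\circ$ within this window. Two kernels are *equivalent* if one is a translate of the other or of its flip. We write $\operatorname{dist}(K,K_0)$ for the smallest $\ell_1$ distance from $K$ to a kernel in $\mathcal S$ equivalent to $K_0$. Put

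$$\mathcal FK(\omega)=\sum_xK(x)e^{-i\omega\cdot x},\qquad Z=\{\omega\in(\mathbb R/2\pi\mathbb Z)^2:\mathcal FK_0(\omega)=0\}.$$

A zero is *simple* if the differential of the transform, viewed as a map into $\mathbb R^2$, is invertible there.

*2) Convolution eigenvalues.* Fix a finite region $\Omega\subset\mathbb Z^2$, a sampling size $s\ge m$, and a feature filter $\mathcal L$, such as $\delta$ or the two-channel gradient. Let $\|\cdot\|_\Omega$ be the root mean square over $\Omega$, and let $Q_s=\{-s,\dots,s\}^2$. Following [7], define $\sigma_{\min}(I)$ and $\sigma_{\max}(I)$ as the extreme values of $\|\mathcal L(I)\otimes X\|_\Omega$ over $X$ supported in $Q_{2s}$ with $\|X\|_F=1$. The restriction to $\Omega$ allows for cropping.

**Definition 2.1.** Fix $\tau>0$, $\rho>1$ and $\epsilon\ge0$. An image $I$ is *sharp* if $\tau\le\sigma_{\min}(I)\le\sigma_{\max}(I)\le\rho\tau$. A kernel $K\in\mathcal S$ *explains* $B$ if $B=I\otimes K+N$ with $I$ sharp and $\sigma_{\max}(N)\le\epsilon$.

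The ratio $\rho$ may be large, and no randomness is assumed. As an example, an image whose gradient is stationary and ergodic, with spectral density bounded above and below, is sharp on large regions. This includes the usual $|\omega|^{-2}$ model of natural images. Errors will be measured by

$$\eta=\frac{7\rho m}{s}+\frac{\epsilon}{\tau}. \tag{2}$$

*3) Motion kernels.* Connectedness refers to the eight neighbours of a pixel. For a support $T$ with convex hull $\Delta$, put

$$D(T)=\operatorname{area}(\Delta-\Delta)-4\operatorname{area}(\Delta).$$

By the Brunn–Minkowski inequality, $D(T)\ge0$, with equality exactly when $\Delta$ is centrally symmetric. For a fixed asymmetric shape, $D(T)$ grows like $m^2$.

**Definition 2.2.** A support $T$ is *admissible* if it is connected, contains a $2\times2$ block and eight consecutive pixels of a row or column, and satisfies $D(T)\ge8m$. A kernel with support $T$ is *generic* if the ratios of its other weights to one fixed weight are algebraically independent over $\mathbb Q$.

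Almost every kernel on $T$ is generic. Throughout this section, **$K_0$ is generic on an admissible support $T$ with $k$ pixels.** Its zeros are then simple and finite in number (Lemma 5.1).

### B. A Convex Regularizer and the Recovery Threshold

*1) Derivation.* Let $\phi(x)=(1-|x_1|/s)_+(1-|x_2|/s)_+$, and define

$$X_\omega(x)=\frac{e^{i\omega\cdot x}\phi(x)}{\|\phi\|_F},\qquad \beta(\omega)=\frac{\|\mathcal L(B)\otimes X_\omega\|_\Omega}{\tau}$$

for $\omega$ in the grid $\mathcal G=(2\pi/s)\mathbb Z^2$ modulo $2\pi$. Every kernel $K$ that explains $B$ satisfies

$$|\mathcal FK|-\eta\le\beta\le\rho|\mathcal FK|+\eta\quad\text{on }\mathcal G. \tag{3}$$

This suggests the convex, image-dependent regularizer

$$h(K)=\max\{|\mathcal FK(\omega)|:\omega\in\mathcal G,\ \beta(\omega)\le2\eta\}. \tag{4}$$

By (3), every kernel that explains $B$ has $h\le3\eta$. Conversely, if $K_0$ explains $B$ and $Z$ is nonempty, then

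$$\max_{\omega\in Z}|\mathcal FK(\omega)|\le h(K)+\eta\qquad\text{for all }K\in\mathcal S. \tag{5}$$

*2) Analysis.* It remains to decide whether $Z$ determines $K_0$. All proofs are in Section V.

**Theorem 2.1 (Exact zeros).** *Suppose $|Z|\ge k+2$. Let $K$ be a real array with at most $k$ nonzero entries whose transform has a simple zero at every point of $Z$. Then $K$ has exactly $k$ nonzero entries. If its support is connected, $K$ is a scalar multiple of a translate of $K_0$ or $K_0^\flat$.*

Nothing is assumed about the weights of $K$, and its support need not be admissible. This leads to the main result.

**Theorem 2.2 (Threshold).**

*(a) Suppose $|Z|\ge k+2$. There are $C=C(K_0)$ and $\eta_0=\eta_0(K_0,\rho)>0$ with the following property. If $\eta\le\eta_0$, if $K_0$ and $K$ explain the same image, and if $K$ has a connected support of at most $k$ pixels, then*

$$\operatorname{dist}(K,K_0)\le C\eta.$$

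*(b) This rate is optimal. Take $\mathcal L=\delta$. There is $c=c(K_0,\rho)>0$ such that, whenever $\eta$ is small and $\Omega$ is a large enough centered square, some image is explained both by $K_0$ and by a kernel $K$ with support $T$ and $\operatorname{dist}(K,K_0)\ge c\eta$.*

*(c) Suppose $|Z|\le k-2$, and take $\mathcal L=\delta$ and $\epsilon=0$. There are a kernel $K$ with support $T$, not equivalent to $K_0$, and a single image $B$ that both kernels explain for every $s$, once $\Omega$ is a large enough centered square.*

### C. Deconvolution in Two Steps

Cut the window into blocks of side $b$. Let $\mathcal U$ be the family of nonempty sets obtained by intersecting a union of blocks with a rectangle $[0,m_1)\times[0,m_2)$, where $m_1,m_2\le m$.

- **Kernel step.** For each $U\in\mathcal U$, minimize $h$ over the kernels in $\mathcal S$ supported in $U$. Delete the entries below $\sqrt\eta$ and renormalize. Keep the candidates that have nonempty connected support and satisfy (3) with $\sqrt\eta$ in place of $\eta$. Choose one with the fewest pixels, and minimize $h$ once more over the kernels on its support. Call the result $\hat K$.

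- **Image step.** For each $K\in\{\hat K,\hat K^\flat\}$, let $G$ minimize $\|G\otimes K-\delta\|_F^2+\eta^2\|G\|_F^2$ among filters supported in $Q_s$. Output $G\otimes B$.

**Theorem 2.3 (Recovery).** *Suppose that $|Z|\ge k+2$, and that either $b=1$ or*

$$16kb+8b^2\le|Z|\quad\text{and}\quad4bm\le D(T). \tag{6}$$

*There are $C=C(K_0)$ and $\eta_0=\eta_0(K_0,\rho)>0$ such that, if $K_0$ explains $B$ and $\eta\le\eta_0$, then $\operatorname{dist}(\hat K,K_0)\le C\eta$. Moreover, one of the two output images $\hat I$ satisfies, for some shift $x_0$,*

$$\|\mathcal L(\hat I-I_0(\cdot+x_0))\|_\Omega\le C\rho\tau\,\eta\sqrt{\log(1/\eta)}.$$

**On Choosing the Parameters.** The method uses the bounds $m,\tau,\rho,\epsilon$, but neither $T$ nor $k$. The sampling size should be as large as the sharpness assumption permits. The block size should be as large as (6) permits.

**Computational Cost.** The kernel step solves at most $m^22^{\lceil m/b\rceil^2}+1$ second-order cone programs, each with at most $m^2+1$ variables and $s^2$ cone constraints. The image step solves two least-squares problems. The choice $b=1$ is exhaustive search. The next section shows that for camera shake $b$ can be a fixed fraction of $m$.

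## III. Camera Shake

### A. Results

Take a regular $C^1$ trajectory in the open unit square whose convex hull is not centrally symmetric and which has a horizontal or vertical tangent somewhere. Magnify it by $m$, and let $T$ consist of the pixels within $\ell_\infty$ distance one of it. For large $m$ this support is admissible, with $k=O(m)$ and $D(T)$ of order $m^2$. We allow the weights an arbitrary mean profile, with independent fluctuations.

**Theorem 3.1.** *Fix $a>0$. Let $T$ be connected, with $k\le m/a$ and $D(T)\ge am^2$. Let $K_0$ be proportional to independent random weights $w_x\in(0,1]$, $x\in T$, each of variance at least $a$. There is $c=c(a)>0$ such that*

$$\mathbb P\big(|Z|\ge cm^2\big)\to1\qquad(m\to\infty),$$

*uniformly over these supports and distributions.*

**Corollary 3.1.** *Suppose also that $T$ is admissible and the weights have densities. With probability tending to one, Theorems 2.2(a) and 2.3 apply to $K_0$, simultaneously for all sharp images, and the kernel step needs only $O_a(m^2)$ convex programs.*

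### B. Diagnosis

The flip cannot be resolved from sharpness. The filter $\mathcal FK_0/\mathcal FK_0^\flat$ has modulus one, so white Gaussian noise blurred by $K_0$ is also white Gaussian noise blurred by $K_0^\flat$. Some bound on the number of pixels is needed too, since a faint echo can be added to the kernel and compensated in the image.

Symmetric kernels and kernels that factor exactly are not generic, so they are not covered. We do not estimate $C$ or $\eta_0$. In particular, Corollary 3.1 bounds the number of programs, but does not show that an image of size polynomial in $m$ suffices.

## IV. Conclusions and Discussions

For generic kernels on admissible supports, the number of spectral zeros decides whether sharpness identifies the blur. When it does, the kernel can be found before the image, which answers the question of [7] for this class. Since $|Z|$ is even, at most two values of $|Z|$ remain undecided for each $k$. The main open problem is to find conditions on the trajectory under which $C$ and $1/\eta_0$ grow only polynomially in $m$.

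## V. Proofs

### A. Proof of the Inequalities (3) and (5)

The sequence $(1-|j|/s)_+$ has squared norm at least $2s/3$, and its first difference has squared norm $2/s$. Hence $\|\phi(\cdot-y)-\phi\|_F\le\sqrt3\,\|y\|_1\|\phi\|_F/s$. Averaging over $y$ with weights $K(y)$ gives

$$\|K\otimes X_\omega-\mathcal FK(\omega)X_\omega\|_F\le4m/s.$$

The array $K\otimes X_\omega$ is supported in $Q_{2s}$. The eigenvalue bounds extend to complex arrays by taking real and imaginary parts. Applying them to

$$\mathcal L(B)\otimes X_\omega=\mathcal L(I)\otimes(K\otimes X_\omega)+\mathcal L(N)\otimes X_\omega$$

gives (3).

Moving to the nearest grid point changes the transform of any kernel in $\mathcal S$ by at most $2\pi m/s\le\eta/\rho$. By (3) for $K_0$, the grid point nearest to a point of $Z$ has $\beta\le2\eta$. This gives (5). ∎

### B. Proof of Theorem 2.1

For finite $S\subset\mathbb Z^2$, let $\mathbb C^S$ be the space of Laurent polynomials $u=\sum_{x\in S}u_xz^x$. Call $u$ *generic* if its coefficients are algebraically independent over $\mathbb Q$. Put

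$$u^*(z)=u(z_1^{-1},z_2^{-1}),\qquad e_\zeta(u)=(u(\zeta),u^*(\zeta))^T.$$

A *root* of $u$ is a point $\zeta\in(\mathbb C^\times)^2$ with $e_\zeta(u)=0$. It is *simple* if the Jacobian $J_u(\zeta)$ of $(u,u^*)$ is invertible. Roots come in *pairs* $\{\zeta,\zeta^{-1}\}$, and each pair imposes two linear conditions on $u$. For a real array, the zeros $\omega$ of the transform correspond to the roots $e^{-i\omega}$ on the unit torus, and the two notions of simplicity agree.

Let $M(P,P')=\operatorname{area}(P+P')-\operatorname{area}(P)-\operatorname{area}(P')$. This mixed area is monotone and Minkowski additive in each argument. We use three published results.

- **Bernstein's theorem [17].** Two Laurent polynomials with Newton polygons $P,P'$ have at most $M(P,P')$ isolated common zeros in $(\mathbb C^\times)^2$, counted with multiplicity. If their face polynomials have no common zero there in any direction, then all common zeros are isolated and equality holds.
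- **Bertini's theorem [18, Theorem 6.3].** A generic Laurent polynomial with non-collinear support is irreducible, monomials being units.
- **Multiply transitive groups [19].** A 4-transitive permutation group on $n\ge25$ points contains the alternating group. This rests on the classification of finite simple groups.

We also use the complex vector space of derivations $\partial:\mathbb C\to\mathbb C$. Their values on algebraically independent numbers can be prescribed freely. Write $u^\partial=\sum_x(\partial u_x)z^x$. Differentiating $e_\zeta(u)=0$ gives

$$e_\zeta(u^\partial)=-J_u(\zeta)\,\partial\zeta. \tag{7}$$

**Lemma 5.1.** *Let $u$ be generic on a non-collinear set $S$ with convex hull $P$. If some of its roots impose $r$ independent conditions on $\mathbb C^S$, their coordinates generate a field of transcendence degree at least $r$. There are exactly $M(P,-P)>0$ roots. Each is simple and has algebraically independent coordinates.*

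*Proof.* The coefficients satisfy $r$ independent linear equations over the field $F$ generated by the coordinates. Thus $|S|\le\operatorname{trdeg}F+|S|-r$, which is the first claim.

If $e_\zeta$ has rank less than two on $\mathbb C^S$, then $\zeta^{2(x-y)}=1$ for all $x,y\in S$. The coordinates of $\zeta$ are then roots of unity, so $u(\zeta)\ne0$. Every root therefore imposes two conditions and has algebraically independent coordinates. Since $u^\partial$ ranges over all of $\mathbb C^S$, (7) shows that $J_u(\zeta)$ is onto.

In any direction, the face polynomials of $u$ and $u^*$ come from opposite, disjoint faces of $P$. Up to monomials, they are univariate polynomials with independent generic coefficients, so they have no common zero. Bernstein's theorem gives the count. ∎

**Lemma 5.2.** *If also $|S|\ge4$, then some $\lfloor|S|/2\rfloor-1$ pairs of roots impose independent conditions on $\mathbb C^S$.*

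*Proof.* For $|S|=4,5$ this was just shown. Let $|S|\ge6$. Choose $\ell\in\mathbb R^2$ taking distinct values on $S$, with maximizer $x$ and minimizer $y$, so that $S_1=S\setminus\{x,y\}$ is not collinear. This is possible. If a first choice leaves a collinear set, one of the removed points is off its line. Choose $\ell$ again so that this point has a value strictly between the values of two points on the line. It then survives, together with at least two points on the line.

Let $u_1$ be generic on $S_1$. For general $\zeta$, there is a unique $u_\zeta=u_1+c_1z^x+c_2z^y$ having $\zeta$ as a root. The determinant of $J_{u_\zeta}(\zeta)$ is a rational function over $\mathbb Q$ of $\zeta$ and the coefficients of $u_1$. It is not identically zero, by Lemma 5.1 for $S$. So $\zeta$ is a simple root of $u_\zeta$ whenever it avoids a certain curve.

Let $\zeta$ avoid that curve, with $(\log|\zeta_1|,\log|\zeta_2|)=t\ell+O(1)$ and $t\to\infty$. On $\mathbb C^S$, the functionals $v\mapsto\zeta^{-x}v(\zeta)$ and $v\mapsto\zeta^yv^*(\zeta)$ tend to $v_x$ and $v_y$. Hence $c_1,c_2\to0$, and the simple roots of $u_1$ supplied by induction persist. Their limiting conditions are independent on $\mathbb C^{S_1}$. Together with $\zeta$, they therefore impose independent conditions on $\mathbb C^S$ for large $t$.

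Having this many simple, independent pairs is an open property, so some generic polynomial has it. All generic polynomials on $S$ are conjugate under automorphisms of $\mathbb C$, so all have it. ∎

Now let $p$ be the polynomial of $K_0$, multiplied by a real number that makes it generic. Let $\Gamma$ be its set of roots. Then

$$|\Gamma|=M(\Delta,-\Delta)=2\operatorname{area}(\Delta)+D(T).$$

In particular, $\Gamma$ consists of at least $4m\ge32$ pairs. We regard $Z$ as a subset of $\Gamma$.

**Lemma 5.3 (Uniform position).** *For any finite $U\subset\mathbb Z^2$, the rank $r_U(j)$ of the conditions that $j$ pairs of $\Gamma$ impose on $\mathbb C^U$ depends only on $j$. A polynomial $u\in\mathbb C^U$ that vanishes on $j$ pairs vanishes on all of $\Gamma$ if either $r_U(j+1)=r_U(j)$ or $j\ge|U|$.*

*Proof.* We may assume that the run of eight pixels is in the first coordinate direction. We first show that distinct roots have distinct first coordinates. Suppose $\zeta\ne\zeta'$ and $\zeta_1=\zeta_1'$. Since $\zeta_1^2\ne1$, the four points $\zeta^{\pm1},\zeta'^{\pm1}$ lie on two distinct lines $z_1=\text{const}$, two on each. The monomials of a $2\times2$ block interpolate arbitrary values at such points. So these roots impose four conditions, while their coordinates have transcendence degree at most three. This contradicts Lemma 5.1.

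Choose four roots from distinct pairs. With their inverses they have eight distinct first coordinates. By the Vandermonde determinant, the eight coefficients of $p$ on the run are fixed rational functions of the eight coordinates of the chosen roots and the other $k-8$ coefficients. These $k$ numbers must therefore be algebraically independent.

Given a second choice of four roots, an automorphism of $\mathbb C$ carries the first list of $k$ numbers to the second. It fixes every coefficient of $p$. So the automorphisms fixing $p$ act 4-transitively on the pairs. The induced group contains the alternating group, and is thus transitive on subsets of each size. Automorphisms preserve rank, which proves the first claim.

If $r_U(j+1)=r_U(j)$, the conditions of every further pair follow from those of any $j$ pairs. If $u\ne0$ and $j\ge|U|$, then $r_U(j)<j$, so the rank already fails to increase at some smaller index. ∎

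**Lemma 5.4.** *Let $R\ge0$ and $4Rm\le D(T)$. If $u$ is supported in $\Delta+[-R,R]^2$ and vanishes on $\Gamma$, then $p$ divides $u$.*

*Proof.* Otherwise the common zeros of $u$ and the irreducible polynomial $p$ are isolated. Their number is at most

$$M(\Delta,\Delta+[-R,R]^2)\le2\operatorname{area}(\Delta)+4R(m-1)<|\Gamma|,$$

a contradiction. ∎

With $R=0$, the lemma shows that $r_T$ has final value $k-1$. By Lemma 5.3, it increases strictly until it reaches that value. By Lemma 5.2, $r_T(\lfloor k/2\rfloor-1)=2\lfloor k/2\rfloor-2$. Consequently

$$r_T(j)=k-1\qquad\text{for }j\ge\lceil k/2\rceil. \tag{8}$$

*Proof of Theorem 2.1.* Let $q$ be the polynomial of $K$, scaled so that one coefficient is 1, and let $S$ be its support. Since $q$ has a simple root, $S$ is not collinear. The set $Z$ contains at least $\lceil k/2\rceil+1$ pairs.

*Step 1: counting parameters.* At every common root $\zeta$ of $p$ and $q$, (7) gives

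$$e_\zeta(q^\partial)=J_q(\zeta)J_p(\zeta)^{-1}e_\zeta(p^\partial). \tag{9}$$

If $q^\partial\in\mathbb Cq$, then $p^\partial$ vanishes on $Z$, because $J_q$ is invertible there. By (8), $p^\partial\in\mathbb Cp$. So the null space of $\partial\mapsto q^\partial\bmod\mathbb Cq$ is contained in that of $\partial\mapsto p^\partial\bmod\mathbb Cp$.

The first map has rank at most $|S|-1\le k-1$, and the second has rank $k-1$. Hence $|S|=k$, which is the first assertion, and the two null spaces coincide. We obtain an isomorphism

$$\Phi:\mathbb C^S/\mathbb Cq\to\mathbb C^T/\mathbb Cp,\qquad q^\partial\mapsto p^\partial.$$

Derivations take arbitrary values on the other $k-1$ coefficients of $q$, so these are algebraically independent. In particular, $q$ is irreducible.

*Step 2: passing to all complex roots.* By (9), any set of pairs in $Z$ has the same rank on $\mathbb C^S$ as on $\mathbb C^T$. By (8), $r_S(\lceil k/2\rceil+1)=r_S(\lceil k/2\rceil)$. Lemma 5.3 shows that $q$ vanishes on $\Gamma$, so (9) holds on all of $\Gamma$.

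Each $\zeta\in\Gamma$ has algebraically independent coordinates, so $e_\zeta$ maps $\mathbb C^S/\mathbb Cq$ onto $\mathbb C^2$. By (9), $J_q(\zeta)$ is invertible. For $x\in S$, let $p_x\in\mathbb C^T$ represent $\Phi(z^x)$. Then $p_x(\zeta)$ is a linear combination of $\zeta^x$ and $\zeta^{-x}$ whose coefficients depend on $\zeta\in\Gamma$ but not on $x$.

*Step 3: extending the relation to a curve.* Suppose now that $S$ is connected. For a path $x,y,t$ of three pixels in $S$, consider

$$\det\begin{pmatrix}z^x&z^{-x}&p_x\\ z^y&z^{-y}&p_y\\ z^t&z^{-t}&p_t\end{pmatrix}.$$

It vanishes on $\Gamma$ by Step 2. Expansion along the last column shows that it is supported in $\Delta+[-2,2]^2$. Since $D(T)\ge8m$, Lemma 5.4 shows that it vanishes on the irreducible curve $\mathcal C=\{p=0\}\subset(\mathbb C^\times)^2$.

Work in the function field of $\mathcal C$. The vectors $(z^x,z^{-x})$ are pairwise independent there, since they are so at points of $\Gamma$. Each pair of neighbouring pixels thus determines unique functions $\lambda,\mu$ with

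$$p_x=\lambda z^x+\mu z^{-x}$$

at both pixels. The vanishing determinants show that overlapping pairs give the same $\lambda,\mu$. By connectedness, one choice works for all $x\in S$. It is not $(0,0)$, because $\Phi$ is onto. From $\Phi(q)=0$ we get $\lambda q+\mu q^*=0$ on $\mathcal C$.

If $q$ or $q^*$ vanishes on $\mathcal C$, then by irreducibility it is a monomial multiple of $p$, and the theorem follows. Otherwise $(\lambda,\mu)=g\cdot(q^*,-q)$ for a nonzero function $g$. Put

$$f_x=z^xq^*-z^{-x}q,\qquad V_1=\operatorname{span}_{\mathbb C}\{f_x|_{\mathcal C}:x\in S\},\qquad V_0=\mathbb C^T|_{\mathcal C}.$$

Then $V_0=gV_1$. We show that this is impossible.

*Step 4: comparing degrees.* For a point $\nu$ of the smooth projective model of $\mathcal C$, let $\pi_\nu(f)=-\operatorname{ord}_\nu f$. For a nonzero finite-dimensional space $V$ of functions, put

$$\pi_\nu(V)=\max_{f\in V}\pi_\nu(f),\qquad\deg V=\sum_\nu\pi_\nu(V).$$

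Since $\sum_\nu\pi_\nu(g)=0$, we have $\deg V_0=\deg V_1$. Call $\nu$ *finite* if it lies over a point of $(\mathbb C^\times)^2$, and *infinite* otherwise.

At finite points, $\pi_\nu(V_0)=0$. A general $f\in V_0$ attains $\pi_\nu(V_0)$ at every infinite point, so $\deg V_0$ is the number of zeros of $f$ at finite points. By Bernstein's theorem,

$$\deg V_0\le2\operatorname{area}(\Delta).$$

For $V_1$ we use the identities

$$(z^{x-y}-z^{y-x})\,q=z^yf_x-z^xf_y,\qquad(z^{x-y}-z^{y-x})\,q^*=z^{-y}f_x-z^{-x}f_y. \tag{10}$$

No point of $\mathcal C$ has two roots of unity as coordinates, and $S$ is not collinear. So at each finite point, $z^{x-y}-z^{y-x}$ is nonzero for some $x,y\in S$. There (10) gives

$$\pi_\nu(V_1)\ge\max\{\pi_\nu(q),\pi_\nu(q^*)\}=\pi_\nu(q)+\pi_\nu(q^*)+\max\{\operatorname{ord}_\nu q,\operatorname{ord}_\nu q^*\}.$$

At an infinite point, $\pi_\nu(z^t)=\ell\cdot t$ for some $\ell\ne0$. Let $x$ maximize and $y$ minimize $\ell\cdot t$ on $S$. Then $\ell\cdot(x-y)>0$, and the first identity in (10) gives $\ell\cdot(x-y)+\pi_\nu(q)\le\ell\cdot x+\pi_\nu(V_1)$. Since $\pi_\nu(q^*)\le-\ell\cdot y$, it follows that

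$$\pi_\nu(V_1)\ge\pi_\nu(q)+\pi_\nu(q^*).$$

Sum over all $\nu$. The terms $\pi_\nu(q)$ sum to zero, as do the terms $\pi_\nu(q^*)$. Hence

$$\deg V_1\ge\sum_{\nu\text{ finite}}\max\{\operatorname{ord}_\nu q,\operatorname{ord}_\nu q^*\}\ge|\Gamma|>2\operatorname{area}(\Delta)\ge\deg V_0.$$

This contradiction completes the proof. ∎

### C. Proof of Theorem 2.2

We need one more lemma.

**Lemma 5.5.** *Suppose $|Z|\ge k+2$, $K_0$ explains $B$, and $\eta\le\eta_0(K_0,\rho)$. Let $K\in\mathcal S$ have a connected support of at most $k$ pixels and satisfy (3) with $\sqrt\eta$ in place of $\eta$. Then its support is that of a kernel $K_0'$ equivalent to $K_0$. Every $K'\in\mathcal S$ supported there satisfies*

$$\|K'-K_0'\|_1\le C(K_0)\,\big(h(K')+\eta\big). \tag{11}$$

*Proof.* Suppose the first claim fails along a sequence with $\eta\to0$, and hence $s\to\infty$. Pass to a subsequence on which the kernels have a fixed support $S$ and converge to some $K_\infty$. The grids become dense, so comparison with (3) for $K_0$ gives

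$$\rho^{-1}|\mathcal FK_0|\le|\mathcal FK_\infty|\le\rho|\mathcal FK_0|$$

everywhere. Thus $\mathcal FK_\infty$ has a simple zero at each point of $Z$. By Theorem 2.1, $K_\infty$ has exactly $k$ pixels, so its support is the whole connected set $S$. The same theorem now makes it equivalent to $K_0$, a contradiction.

By (8), the map $v\mapsto\mathcal Fv|_Z$ is injective on arrays of sum zero carried by the support of $K_0'$. Hence $\|K'-K_0'\|_1\le C\max_Z|\mathcal FK'|$, and (5) gives (11). ∎

*Part (a).* The kernel $K$ satisfies (3) and $h(K)\le3\eta$. Apply Lemma 5.5 with $K'=K$.

For the other parts we use centered stationary Gaussian fields. A field $I$ with spectral density $f$ is ergodic. So, almost surely, $\|I\otimes X\|_\Omega^2\to\int f|\mathcal FX|^2$ along centered squares, uniformly over unit $X$ on $Q_{2s}$, for every $s$. Here and below the torus has total measure one. Since the zeros are simple, $|\mathcal FK_0(\omega)|\ge c\operatorname{dist}(\omega,Z)$, where the distance is read as 1 if $Z$ is empty.

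*Part (b).* Let $v$ be the difference of two point masses in $T$, and let $K_t=K_0+tv$. For small $t>0$, $\operatorname{dist}(K_t,K_0)=2t$.

First let $I_0$ have constant density $\rho\tau^2$, and take $t=\epsilon/(2\rho\tau)$. Then $I_0\otimes K_0=I_0\otimes K_t-tI_0\otimes v$. On large squares, $I_0$ is sharp and the last term has $\sigma_{\max}\le\epsilon$.

Next let the density equal $\rho\tau^2$ outside the discs of radius $\theta/s$ around $Z$, and zero inside them. A unit $X$ on $Q_{2s}$ has $|\mathcal FX|^2\le25s^2$, so the discs contain at most $2|Z|\theta^2$ of its energy. Thus $I_0$ is sharp on large squares if $\theta$ is a small constant. Take $t=\theta'/s$ with $\theta'$ small relative to $\theta$. Outside the discs, $\mathcal FK_0/\mathcal FK_t$ is uniformly close to 1. Filtering $I_0$ by this ratio gives a sharp image $I_t$ with $I_t\otimes K_t=I_0\otimes K_0$.

One of these two values of $t$ is at least $c\eta$.

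*Part (c).* For a real array $v$ on $T$, the equations $\sum_xv(x)=0$ and $\mathcal Fv|_Z=0$ amount to at most $|Z|+1\le k-1$ real conditions. Choose a nonzero solution. Then $|\mathcal Fv|\le C|\mathcal FK_0|$.

For small $t>0$, the kernel $K=K_0+tv$ has support $T$ and is not equivalent to $K_0$. The ratio $\mathcal FK_0/\mathcal FK$ is uniformly close to 1 off $Z$. Let $I_0$ have density $\rho\tau^2$, and obtain $I$ by filtering $I_0$ with this ratio. Almost surely $I\otimes K=I_0\otimes K_0$, and for every $s$ both images are sharp on all large squares. ∎

### D. Proof of Theorem 2.3

*The kernel.* Both (3) and $h$ are invariant under equivalence, so we may translate $K_0$ until its bounding box starts at the origin. Let $U\in\mathcal U$ be the union of the blocks meeting $T$, intersected with that box. We claim that every $u\in\mathbb C^U$ vanishing on $Z$ lies in $\mathbb Cp$.

For $b=1$ this is (8). Otherwise, traverse a spanning tree of $T$ by a walk with fewer than $2k$ positions. Any $b$ consecutive positions meet at most four blocks, so

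$$|U|\le4b^2(2k/b+1)\le|Z|/2.$$

By Lemma 5.3, $u$ vanishes on $\Gamma$. By Lemma 5.4 with $R=b$, it is divisible by $p$. Newton polygons add under multiplication, and $u$ fits in the bounding box of $p$, so the quotient is constant.

The proof of (11) therefore applies on $U$. A minimizer on $U$ has $h\le h(K_0)\le3\eta$, so it is within $C\eta$ of $K_0$. For small $\eta$, thresholding leaves exactly the support $T$, and renormalizing keeps the error $O(\eta)$. This candidate passes the test with tolerance $\sqrt\eta$.

The selected candidate thus has at most $k$ pixels. By Lemma 5.5, its support is that of some $K_0'$ equivalent to $K_0$. Finally $h(\hat K)\le h(K_0')\le3\eta$, and (11) gives the kernel bound.

*The image.* One choice of $K\in\{\hat K,\hat K^\flat\}$ is within $C\eta$ in $\ell_1$ of a translate $K_1=K_0(\cdot-x_0)\in\mathcal S$. Define

$$\mathcal FG_0=\frac{\overline{\mathcal FK_1}}{|\mathcal FK_1|^2+\eta^2},\qquad A^2=\int\frac{d\omega}{|\mathcal FK_1|^2+\eta^2}.$$

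The zeros are simple, so $A^2\le C\log(1/\eta)$. Parseval's identity gives $\|G_0\|_F\le A$ and $\|G_0\otimes K_1-\delta\|_F\le\eta A$.

For $y$ in the kernel window, $|\phi(x-y)-\phi(x)|\le2m/s\le\eta$. Hence

$$\|(\phi G_0)\otimes K_1-\phi\cdot(G_0\otimes K_1)\|_F\le\eta A.$$

Since $\phi\delta=\delta$, the filter $\phi G_0$ has objective value $O(\eta^2A^2)$. The minimizer therefore satisfies $\|G\|_F\le CA$ and $\|G\otimes K_1-\delta\|_F\le C\eta A$. Applying the upper eigenvalue bounds to the two terms of (1) gives

$$\|\mathcal L(G\otimes B-I_0(\cdot+x_0))\|_\Omega\le C\rho\tau\eta A+C\epsilon A.$$

Since $\epsilon\le\tau\eta$, this is the stated bound. ∎

### E. Proof of Theorem 3.1

Constants here depend only on $a$. Put $y=x/m$, and define

$$f_\omega(v)=k^{-1/2}\sum_{x\in T}w_xe^{i\omega\cdot x+iv\cdot y},\qquad\xi(\omega)=\big(f_\omega(0),\nabla f_\omega(0)\big)\in\mathbb C^3\cong\mathbb R^6.$$

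If $f_\omega(v)=0$, then $\omega+v/m\in Z$. We regard $\nabla f_\omega$ as a real $2\times2$ matrix.

*Covariances.* Since $\operatorname{area}(\Delta-\Delta)\ge am^2$, the width of $\Delta$ is at least $am/6$ in every direction. In particular $k\ge cm$. A real affine function of $y$ with unit coefficient vector therefore has modulus at least $c$ somewhere on $T$. It changes by at most $2/m$ between neighbours, so by connectedness its modulus is at least $c/2$ on $c'm$ pixels. As $k\le m/a$, the Hermitian covariance of $\xi(\omega)$ has eigenvalues between two positive constants.

Let

$$\Psi(\omega)=\max_{|\alpha|\le2}\Big|k^{-1}\sum_x\operatorname{Var}(w_x)\,y^\alpha e^{i\omega\cdot x}\Big|.$$

By Parseval's identity, $\int\Psi^2\le C/k$. The pseudo-covariance of $\xi(\omega)$ is $O(\Psi(2\omega))$. The real cross-covariance of $\xi(\omega)$ and $\xi(\omega')$ is $O(\Psi(\omega+\omega')+\Psi(\omega-\omega'))$.

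*Derivatives.* The norm $\|f\|_*=\sum_\alpha2^{|\alpha|}|\partial^\alpha f(0)|/\alpha!$ bounds $f$ and its first two derivatives on the unit disc, up to a constant. Parseval's identity and Minkowski's inequality give $\int\|\mathbb Ef_\omega\|_*^2\,d\omega\le C$. Each derivative of $f_\omega-\mathbb Ef_\omega$ at zero is a normalized sum of bounded, independent, centered variables, so its fourth moment is bounded. Hence $\mathbb E\|f_\omega-\mathbb Ef_\omega\|_*^4\le C$ for every $\omega$.

Let $H$ be the set where $\|\mathbb Ef_\omega\|_*\le C'$ and $\Psi(2\omega)\le k^{-1/4}$. For a suitable $C'$ and large $m$, it has measure at least $1/2$. On $H$, the real vector $\xi(\omega)$ has bounded mean and uniformly nondegenerate covariance.

*Approximate zeros.* Fix a small $\theta>0$. Choose a smooth function $\chi:\mathbb R^6\to[0,1]$ that equals 1 where $|f(0)|\le\theta/2$ and $\|\nabla f(0)-3\,\mathrm{Id}\|\le1$, and vanishes unless $|f(0)|\le\theta$ and $\|\nabla f(0)-3\,\mathrm{Id}\|\le2$. Put $Y=\int_H\chi(\xi(\omega))\,d\omega$.

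The vectors $\xi$ are sums of $k$ independent terms of size $O(k^{-1/2})$. By Lindeberg's replacement argument, making the weights Gaussian with the same means and variances changes $\mathbb E\chi(\xi(\omega))$ and $\mathbb E[\chi(\xi(\omega))\chi(\xi(\omega'))]$ by $O_\theta(k^{-1/2})$.

For Gaussian weights and $\omega\in H$, the density of $\xi(\omega)$ is bounded below on bounded sets, so $\mathbb E\chi(\xi(\omega))\ge c\theta^2$. By the Gaussian covariance identity, the covariance of $\chi(\xi(\omega))$ and $\chi(\xi(\omega'))$ is at most $C_\theta$ times the norm of the cross-covariance of the two vectors. Returning to the original weights, we get

$$\mathbb EY\ge c_1\theta^2-o(1),\qquad\operatorname{Var}Y=o(1),$$

with $c_1$ independent of $\theta$. Thus $Y\ge c_1\theta^2/2$ with probability $1-o(1)$.

*Exact zeros.* For $\omega\in H$, the second derivative of $f_\omega$ exceeds $1/(4\theta)$ somewhere on the unit disc with probability at most $C\theta^4$. By Markov's inequality, these frequencies have measure at most $c_1\theta^2/4$, except with probability $C\theta^2$. The remaining frequencies in $H$ with $\chi(\xi(\omega))>0$ then have measure at least $c_1\theta^2/4$. For each of them, on the circle $|v|=2\theta$,

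$$|f_\omega(v)-\nabla f_\omega(0)v|\le\theta+\theta/2<2\theta\le|\nabla f_\omega(0)v|.$$

So $f_\omega$ has nonzero winding number on this circle, and $\omega$ lies within $2\theta/m$ of $Z$.

Each disc of that radius has measure $\theta^2/(\pi m^2)$. Hence $|Z|\ge\pi c_1m^2/4$ with probability at least $1-C\theta^2-o(1)$. The bound on $|Z|$ does not involve $\theta$, so letting $\theta\to0$ proves the theorem. ∎

### F. Proof of Corollary 3.1

The kernel is almost surely generic. On the event $|Z|\ge cm^2$, both $|Z|\ge k+2$ and (6) hold for large $m$ with $b=\lfloor c'm\rfloor$, where $c'=c'(a)>0$ is small. Then $\lceil m/b\rceil$ is bounded in terms of $a$, so $|\mathcal U|=O_a(m^2)$. ∎
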